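# Order-Dependent Capacity of Finite Memories on Gaussian Morph Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory that follows a gradually changing stimulus does well when the stages arrive in order and badly when they are shuffled. This paper determines how much of that effect is forced on every finite memory in a Gaussian model. Each of $m$ objects produces correlated frames, which are shown without labels in a fixed number of sessions. Each presentation carries independent noise, and objects miss sessions at random; the noise and the miss rate may vanish slowly. The memory must then match first frames with last frames. We find the largest number of matches that any update process can make, up to a factor $m^{o(1)}$. The result holds for every order of presentation and, apart from a borderline case, for all polynomial scalings of the correlations, the input dimension and the memory size. The optimum is attained by a kernel memory that extends traces upon retrieval and gives each attractor its own dimension. For long, weakly correlated Markov morphs of high dimension, with memory polynomially smaller than $m$, shuffling $T$ stages costs as much as showing only every $\sqrt T$-th stage in order.

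## Introduction

The order in which similar stimuli are met changes how they are remembered. The memory of a face follows a morph shown gradually, but not one shown in mixed order [1]. Hippocampal codes for morphed environments have been seen to change gradually under a progressive protocol and abruptly under a scrambled one [2,3]. Such findings are often modeled by reconsolidation, in which a retrieved trace is updated by the stimulus that retrieved it.

Nowicki and Siegelmann [4] built a kernel memory whose attractors can be added, updated and changed in dimension on-line. It tracked ordered face morphs and failed on shuffled ones. They proposed that this dependence on order belongs to reconsolidation-like update processes in general. Simulations of one rule cannot establish this, since another code, perhaps a distributed one, might hold scattered frames until they can be joined.

We settle the question in a Gaussian model with a fixed number of sessions, some noise and some missed presentations. Theorem 1 gives the best capacity of all memories with $B$ bits as an explicit function of the order, up to a factor $m^{o(1)}$. Theorem 2 shows that this capacity is reached with three devices of the kind proposed in [4]: adding attractors, updating upon retrieval, and varying the dimension. Theorem 3 evaluates the capacity for shuffled, weakly correlated Markov morphs.

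### Models of Reconsolidation

Blumenfeld et al. [5] derived order effects in a Hopfield network with novelty-dependent plasticity. Siegelmann [6] studied attractors that track changing inputs, and [4] moves the whole memory along a geodesic. Each work analyzes a chosen rule. Our upper bound applies to every rule whose state has finite precision, including networks with bounded discrete synapses [7].

### Lower Bounds for Small Memories

The closest mathematical work concerns graph streams. Verbin and Yu [8] proved space bounds for counting cycles. Assadi and N [9] treated several passes after adding decoy paths, and Assadi and Sundaresan [10] treated random order. Chiplunkar et al. [11] showed that growing components from sampled seeds is nearly optimal for a parity problem in random order. Our procedure borrows this seed-and-grow idea, and objects that miss sessions serve as our decoys.

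In a graph stream, adjacent items share an exact name. Morph frames are only correlated, so the memory must also decide how much detail to keep. Detecting a correlation $\rho$ between two parties takes about $\rho^{-2}$ bits [12], and related memory bounds appear in [13,14]. We know of no earlier result that determines how detail, capacity and order trade against each other. The factorization over sessions and the entropy inequalities used below are standard. The additional ingredients are a way to cut correlations that the memory cannot use, and a bound on the memory given to one group of frames that remains valid conditionally on the other groups.

### Organization

Results and Discussion defines the model, states the capacity law, describes the optimal memory and derives the effects of order. The proofs are in Materials and Methods.

## Results and Discussion

### 2.1 Morph Sequences and Finite Memories

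There are *training sessions* $1,\dots,H$, a *cue session* $H+1$ and a *target session* $H+2$. An *object* is a family of frames $x_1,\dots,x_{H+2}\in\mathbb R^n$. Its $n$ coordinates are independent copies of a centered Gaussian vector with correlation matrix $\Sigma$. The cue and the target represent the two ends of the morph.

The order of presentation is common to all objects and is encoded in $\Sigma$. Reordering the stages permutes the first $H$ rows and columns. Showing a stage twice gives two strongly correlated sessions.

There are $m$ independent objects. Each attends each of the $H+2$ sessions independently with probability $q$. A session shows the frames of the attending objects, unlabeled and in a fresh uniformly random order.

**Definition 1** *A $B$-bit memory has at most $2^B$ states. After each training frame it changes state by an arbitrary, possibly random rule, which may depend on the model parameters, the session and the position within it. At the end it receives the full lists of cues and targets and assigns a target to each cue. Its score is the expected number of cues assigned the target of the same object. The capacity $\mathrm{Cap}$ is the supremum of the scores of all $B$-bit memories.*

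**Assumptions.** We let $m\to\infty$ with $H$ fixed, and suppose that

$$n=m^{a+o(1)},\qquad B=m^{b+o(1)},\qquad \Sigma_{st}^2=m^{-d_{st}+o(1)}.\tag{1}$$

Here $a,b>0$, $d_{st}\in[0,\infty]$, and no $d_{st}$ equals $a$. A constant nonzero correlation has $d_{st}=0$, and a zero correlation has $d_{st}=\infty$. We also suppose that $q$, $1-q$ and the smallest eigenvalue $\lambda$ of $\Sigma$ are all $m^{-o(1)}$. The condition on $\lambda$ says that each presentation has some noise of its own.

### 2.2 The Capacity Law

**Definition 2** *A route is a list of distinct sessions that starts at $H+1$, ends at $H+2$, and has $d_{st}<a$ for all neighbors $s,t$ in the list. The resolution $\kappa_t$ of a training session $t$ on the route is the largest $d_{st}$ over its neighbors $s>t$, or $0$ if it has no later neighbor. A set of training sessions on the route is separated if, between any two of them, the route visits a session later than both.*

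Define

$$\operatorname{cost}(R)=\max_{D\text{ separated}}\ \sum_{t\in D}(1-b+\kappa_t),\qquad E=\min_{\text{routes }R}\operatorname{cost}(R).\tag{2}$$

The empty set counts as separated, and $E=\infty$ if there is no route.

**Theorem 1** *Under the assumptions of Section 2.1,*

$$\mathrm{Cap}=m^{\max(0,\,1-E)+o(1)}.$$

The formula has a simple reading. To recognize its later neighbors, a frame of session $t$ must be kept in about $m^{\kappa_t}$ dimensions. The memory can afford this for a fraction $m^{-(1-b+\kappa_t)}$ of the objects. At separated sessions it does not yet know which frames belong together, so these fractions multiply. The theorem says that no encoding avoids this loss.

**Remark 1** Guessing has score $m^{o(1)}$, so $E\ge1$ means that no memory beats chance by a power of $m$. If some route has $d_{st}\le b-1$ on all its steps, then $E=0$ in every order. The effect of order on the exponent is thus a consequence of limited memory.

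### 2.3 An Optimal Kernel Memory

Fix a route and a small $\varepsilon>0$. For a training session $t$ on the route, let $I_t$ be the longest stretch of the route around $t$ with no session later than $t$. Removing $t$ leaves at most two stretches. Their latest sessions are the *children* of $t$. Put

$$c_t=\max\Big(1-b+\kappa_t+3\varepsilon,\ \sum_{s\text{ child of }t}c_s\Big),\qquad n_t=\lceil m^{\kappa_t+\varepsilon}\rceil .\tag{3}$$

An attractor $\xi$ of session $s$ consists of the signs of the first $n_s$ coordinates of a frame. It *recognizes* a frame $x$ of a later neighboring session $t$ if

$$|K_{n_s}(\xi,x)|\ge|\Sigma_{st}|/3,\qquad K_k(\xi,x)=\frac1k\sum_{i\le k}\xi(i)\,x(i).$$

A *trace of $t$* is a group of attractors, one for each session in $I_t$.

> **Procedure Reconsolidate**
>
> For each frame $x$ of a training session $t$ on the route:
>
> 1. For each child $s$ of $t$, retrieve a trace of $s$ whose attractor adjacent to $t$ recognizes $x$. If some child has no such trace, discard $x$.
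> 2. Otherwise, with probability $m^{-(c_t-\sum_s c_s)}$ and if there is room, add the attractor of $x$ with pointers to the retrieved traces. This forms a trace of $t$.
>
> At the test, use each trace that covers all training sessions of the route. Match the cue recognized at one end with the target recognized at the other.

If the route has no training session, cues and targets are compared directly.

**Theorem 2** *Under the assumptions of Section 2.1, let $R$ be a route of cost less than $1$ and let $\varepsilon$ be small enough. Then Procedure Reconsolidate is a $B$-bit memory with score at least $m^{1-\operatorname{cost}(R)-3H\varepsilon-o(1)}$.*

The procedure needs only a kernel layer and a threshold. It is tailored to the order, and it differs from the geodesic update of [4].

**Example 1** Consider the chain cue, 1, 2, 3, 4, target. Neighbors have correlation $1/3$, except that stage 4 and the target have correlation $m^{-1/8}$. All other correlations vanish. Let $n=m$ and $B=m^{3/4}$.

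| Order of stages | Separated pairs | $E$ | Capacity |
|---|---|---|---|
| 1, 2, 3, 4 | none | 1/2 | $m^{1/2+o(1)}$ |
| 1, 3, 2, 4 | {1,3} | 1/2 | $m^{1/2+o(1)}$ |
| 1, 3, 4, 2 | {1,3}, {1,4} | 3/4 | $m^{1/4+o(1)}$ |

The second order loses nothing in the exponent. Stages 1 and 3 are kept coarsely, and the fine detail of stage 4 is kept only for objects already joined. Running the procedure with resolution $1/4$ throughout would raise the cost of this order to $1$, which is chance level.

### 2.4 The Effect of Shuffling

Number the stages of a morph $0,\dots,T+1$, with $0$ the cue and $T+1$ the target. A *valley* of a route is a session earlier than both its neighbors.

**2.4.1 Morphs of Finite Range.** Suppose that stages at distance at most $w\le T$ have constant nonzero correlation, and that all others are uncorrelated. Each of the stages $1,\dots,T$ is shown once.

**Corollary 1** *In this setting let $b<1$, and let $v$ be the least number of valleys on a route. Then $E=v(1-b)$. In the natural order, $\mathrm{Cap}=B\,m^{o(1)}$. For fixed $w$ and $b$, the fraction of orders for which $\mathrm{Cap}=m^{o(1)}$ tends to $1$ as $T\to\infty$.*

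**2.4.2 Markov Morphs.** Now let distinct presentations of stages $j,j'$ have correlation $c\rho^{|j-j'|}$, where $0<c<1$ is fixed and $\rho=m^{-d/2}$. Then $d_{st}=d\,|j-j'|$, and a memory can jump over missing stages by keeping more detail. The stages $1,\dots,T$ are shown in $p$ successive passes.

**Theorem 3** *Fix $0<b<1$, $a>0$, an integer $p\ge1$, and $\delta>0$ such that $\delta^2/a^2$ is not an integer. Put $d=\delta\sqrt{p/T}$, and let $T\to\infty$ through values for which $a/d$ is not an integer.*

1. *If the passes are in the natural order, then $E=1-b+d$ for large $T$.*
2. *If the passes are in independent uniformly random orders, then $\min(1,E)$ converges in probability to $\min(1,\Psi(\delta))$, where*

$$\Psi(\delta)=v(1-b)+(v-1)a+\sqrt{\delta^2-(v-1)a^2},\qquad v=\lceil\delta^2/a^2\rceil .$$

When $\delta<\min(a,b)$, these exponents correspond to the capacities

$$B\rho^{2}\ \text{ in order},\qquad B\rho^{\,2\sqrt{T/p}}\ \text{ shuffled}.$$

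One shuffled pass is therefore worth as much as an ordered pass through every $\sqrt T$-th stage. When $\delta>a$, the input has too few dimensions for jumps of the required length. Several traces must then be started for the same object, and $\Psi$ jumps by $1-b$ each time another is needed.

### 2.5 Conclusions

In this model, dependence on order is a property of the task and the memory size, whatever the update rule. A localist memory with retrieval-driven updates and adjustable dimension attains the best exponent.

The results concern exponents, Gaussian frames and a fixed number of sessions. In Theorem 3 the limit in $m$ comes first, so neighboring stages are weakly correlated. The upper bound needs some noise and some missed presentations, although rates such as $1/\ln m$ suffice. It does not cover perfect attendance, as in the simulations of [4], and we leave that case open.

## Materials and Methods

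### 3.1 Standard Inequalities

Let $\gamma$ be the standard Gaussian law on $\mathbb R^n$, and write KL for relative entropy.

**(F1)** [15] $\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$. Taking $f$ linear gives $|\mathbb E_Px|^2\le2\,\mathrm{KL}(P\|\gamma)$.

**(F2)** [15] If $Q$ is a product law, the relative entropies of the marginals of $P$ sum to at most $\mathrm{KL}(P\|Q)$.

**(F3)** [16] If $Q$ is Gaussian with covariance at most $cI$, and $P$ has a smooth positive density $f$ with respect to $Q$, then $\mathrm{KL}(P\|Q)\le\frac c2\,\mathbb E_P|\nabla\ln f|^2$.

**(F4)** [17] If $h,h'$ are jointly Gaussian, each has law $\gamma$, and their cross-covariance is $rI$, then $\mathbb E[\varphi(h)u(h')]\le\|\varphi\|_{1+\omega r^2}\|u\|_{1+1/\omega}$ for every $\omega>0$.

### 3.2 Proof of Theorem 2

Session $t$ is separated from no other member of $I_t$, while members on opposite sides of $t$ are separated. By induction, $c_t$ is the maximum of $\sum_{s\in D}(1-b+\kappa_s+3\varepsilon)$ over separated $D\subseteq I_t$. Hence $c_t\le\operatorname{cost}(R)+3H\varepsilon$. Choose $\varepsilon$ so that this bound is below $1$ and every $\kappa_t+\varepsilon$ is below $a$.

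Let $s<t$ be neighbors. For frames of the same object, the summands of $K_{n_s}$ are independent copies of $\Sigma_{st}|g|+(1-\Sigma_{st}^2)^{1/2}g'$, where $g,g'$ are independent standard normals. This is a 1-Lipschitz function of $(g,g')$ with mean $\sqrt{2/\pi}\,\Sigma_{st}$. For different objects the summands are standard normal. By Gaussian concentration [15], a comparison errs with probability at most

$$2\exp(-n_s\Sigma_{st}^2/18)\le\exp(-m^{\varepsilon-o(1)}).$$

Thus all $O(m^2)$ possible comparisons are correct with probability $1-o(1)$. The same estimate, with all $n$ coordinates, handles a route without training sessions.

Consider the procedure with correct comparisons and unlimited room. An object that attends all of $I_t$ receives a trace of $t$ with probability $m^{-c_t}$, independently of the other objects. By Markov's inequality, with probability $1-o(1)$ there are at most $m^{1-c_t+\varepsilon}$ traces of each $t$. Each adds $n_t+O(\ln m)$ bits, so by (3) the total is $O(m^{b-\varepsilon})\le B$.

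The number of objects that attend the whole route and receive a complete trace is binomial, with mean at least $q^{H+2}m^{1-\operatorname{cost}(R)-3H\varepsilon}\to\infty$. It exceeds half its mean with probability $1-o(1)$. The actual procedure agrees with this one with probability $1-o(1)$. ∎

### 3.3 What a Memory Knows about One Frame

Sections 3.3–3.6 prove the upper bound. All estimates are uniform over memories and over the populations defined below.

Let $M_t$ be the state after session $t$, and let $\Pi=(M_1,\dots,M_H)$. After averaging over the order within the session, the probability of the transition $M_{t-1}\to M_t$ is a symmetric function of the session's frames.

Put $\omega=(\ln m)^2$. After each session, replace the state by a uniformly random one with probability $e^{-\omega}$. This changes the score by $o(1)$ and puts all transition probabilities in $[e^{-\beta},1]$, where

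$$\beta=B\ln2+\omega=m^{b+o(1)}.$$

The *type* of an object is the set of sessions it attends. Let

$$N=\lfloor m\min(q,1-q)^{H+2}/2\rfloor=m^{1-o(1)}.$$

By the Chernoff bound, every nonempty type occurs more than $N$ times, except with probability $o(1/m)$. We condition on such types and follow one object.

Accordingly, a *population* consists of independent objects of fixed types. One is *tagged*, with type $U$ and frames $x_U$. Among the others, every nonempty type occurs at least $N$ times. We shall sometimes hand frames of the tagged object over to new untagged objects. This leaves the session sizes unchanged.

Write each object as $y+\sigma g$, where $\sigma^2=\lambda/2$, the vectors $g_t$ are independent with law $\gamma$, and $y$ is an independent Gaussian family with covariance $\Sigma-\sigma^2I$ in each coordinate. Let $\mathcal Y$ collect the vectors $y_t$ of the untagged objects that attend at least two sessions. Given $\mathcal Y$, all untagged frames are independent.

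For a training session $t\in U$, let $F_t(u)$ be the probability of the transition $M_{t-1}\to M_t$ when the tagged frame equals $u$, averaged over the untagged frames given $\mathcal Y$. Then

$$P(\Pi\mid\mathcal Y,x_U)=c(\Pi,\mathcal Y)\prod_{t\in U,\ t\le H}F_t(x_t),\tag{4}$$

where $c(\Pi,\mathcal Y)$ accounts for the other sessions. Define

$$\ell_t=F_t\Big/\!\int F_t\,d\gamma,\qquad L_t=\ln\ell_t(x_t)\le\beta .$$

We call $L_t$ the *level* of the frame. It is a function of $M_{t-1}$, $M_t$, $x_t$ and the part of $\mathcal Y$ belonging to session $t$. This function is unaffected by changing the law of the tagged object or by handing over its frames in other sessions.

**Lemma 1** *For every value of $\Pi$ and $\mathcal Y$,*

$$\int\ell_t\ln\ell_t\,d\gamma\le\frac\beta N,\qquad\int_{\ell_t>2}\ell_t\,d\gamma\le\frac{6\beta}N .$$

*Proof.* Regard the transition probability as a function $f$ of the tagged frame and the frames of $N$ untagged objects of type $\{t\}$, averaging over the rest given $\mathcal Y$. It is symmetric and lies in $[e^{-\beta},1]$. The density $f/\int f$ with respect to $\gamma^{\otimes(N+1)}$ therefore has relative entropy at most $\beta$, and each of its marginals is $\ell_t$. Now (F2) gives the first bound. The second follows because $z\ln z-z+1$ is nonnegative, and is at least $z/6$ for $z\ge2$. ∎

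Fix $\varepsilon>0$. A training session $t\in U$ is *noticed* if $L_t>\ln2$. Its *grade* $\theta_t$ is then the least of $0,\varepsilon,2\varepsilon,\dots$ with $L_t\le m^{\theta_t+\varepsilon}$. Thus

$$(\ln 2)\,m^{\theta_t}<L_t\le m^{\theta_t+\varepsilon}.\tag{5}$$

A *profile* specifies a set of noticed sessions and their grades. Since $L_t\le\beta$, there are $O(1)$ profiles. For a given profile, let $G$ be the event that its sessions are noticed with the specified grades. If the tagged object attends both test sessions, let $W$ be the event that its cue is assigned its target.

**Lemma 2** *The probability that $W$ occurs with exactly a given profile is at most $2^HP'(G\cap W)$. Here $P'$ refers to the population in which every unnoticed training frame is replaced by an independent untagged object that attends only that session.*

*Proof.* In (4), use $F_t(u)\,1[\ell_t(u)\le2]\le2\int F_t\,d\gamma$ for each unnoticed session. ∎

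From now on, the training sessions in $U$ are exactly those of the profile.

### 3.4 Cutting Unused Correlations

Sessions $s<t$ in $U$ are *linked* if $d_{st}<a$ and either $s=H+1$ or $d_{st}\le\theta_s+\varepsilon$. This defines the *link graph* of the profile.

**Lemma 3** *Let $C$ be a connected component of the link graph. Let $P_C$ be the law under which $x_C$ and $x_{U\setminus C}$ are independent and keep their own laws. For $A=G$ or $A=G\cap W$,*

$$P(A)\le O(1)\,\big(P_C(A)+e^{-\omega}\big).$$

*Proof.* We set the correlations between $C$ and $U\setminus C$ to zero one at a time. Each belongs to an unlinked pair $s<t$ and is $m^{-\Omega(1)}$. All intermediate correlation matrices are therefore at least $(\lambda/2)I$ for large $m$.

For one such pair, write the tagged object as

$$x_s=z_s+\tfrac{\sqrt\lambda}2h,\qquad x_t=z_t+\tfrac{\sqrt\lambda}2h',\qquad x_j=z_j\ \ (j\ne s,t).$$

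Here $h,h'$ have law $\gamma$ and correlation $r=4\Sigma_{st}/\lambda$, and $z$ is an independent Gaussian family. It exists because the covariance subtracted has norm at most $\lambda/2$. Replacing $r$ by $0$ removes just the desired correlation. Let $P_r$ and $P_0$ be the two probabilities of $A$. It suffices to prove $P_r\le3P_0+3e^{-\omega}$. We use

$$\alpha^{\omega/(1+\omega)}\le e\alpha+e^{-\omega}\qquad(0\le\alpha\le1),\tag{6}$$

which follows by comparing $\alpha$ with $e^{-1-\omega}$.

**Case 1: $d_{st}>a$.** Let $\Lambda$ be the density of the correlated pair $(h,h')$ with respect to the independent pair. A Gaussian integral gives

$$\mathbb E\Lambda^{1+\omega}=\big[(1-r^2)^{\omega}(1-\omega^2r^2)\big]^{-n/2}.$$

Hence $\|\Lambda\|_{1+\omega}\le e^{n\omega r^2}=1+o(1)$. Hölder's inequality and (6) give the claim.

**Case 2: $s\le H$ and $d_{st}>\theta_s+\varepsilon$.** Put $k=m^{\theta_s+\varepsilon}$, so that $k\omega r^2\to0$ and $k\ge\omega$ for large $m$. Condition on $\mathcal Y$ and $z$. The probability of $A$ is then

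$$\sum_{M_1,\dots,M_s}\pi\cdot\mathbb E[\varphi(h)u(h')],$$

where the three factors depend on $M_1,\dots,M_s$ as follows.

- $\pi$ is the probability of $M_1,\dots,M_{s-1}$ together with the grade conditions before $s$, multiplied by $\int F_s\,d\gamma$.
- $\varphi(h)$ is $\ell_s(x_s)$ times the indicator of the grade condition at $s$. By (5), $0\le\varphi\le e^k$.
- $u(h')\in[0,1]$ is the conditional probability of the remaining requirements of $A$. It does not depend on $h$, because $x_s$ is not seen again.

None of these factors depends on $r$. Also $\sum\pi\le1$ and $\sum\pi\,\mathbb E\varphi\le1$.

The terms with $\mathbb E\varphi<e^{-k}$ contribute at most $e^{-k}$. For the others, $\varphi\le e^{2k}\,\mathbb E\varphi$, so $\|\varphi\|_{1+\omega r^2}\le e^{2k\omega r^2}\,\mathbb E\varphi$. Moreover, $\|u\|_{1+1/\omega}\le(\mathbb Eu)^{\omega/(1+\omega)}$. By (F4) and (6),

$$\mathbb E[\varphi(h)u(h')]\le(1+o(1))\,\mathbb E\varphi\,\big(e\,\mathbb Eu+e^{-\omega}\big).$$

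The sum of $\pi\,\mathbb E\varphi\,\mathbb Eu$ is the conditional probability of $A$ at $r=0$. Summing and then averaging over $\mathcal Y,z$ gives the claim. ∎

### 3.5 Sharing the Memory among Objects

The next lemma bounds the memory given to an independent group of frames, however unlikely the levels of the other frames are.

**Lemma 4** *Let $\tau\in C\subseteq U\subseteq\{1,\dots,H\}$. Let $Z$ be an event determined by the levels $L_s$ with $s\in U\setminus C$. For every $k\ge\ln2$,*

$$P_C(Z,\ L_\tau>k)\le\frac{m^{b-1+o(1)}}{k}\,P_C(Z).$$

*Proof.* Work under $P_C$, and let $\mathcal F$ be generated by $\Pi,\mathcal Y,x_{U\setminus C}$. Then $Z\in\mathcal F$. By (4), the law of $x_C$ given $\mathcal F$ has density proportional to $\prod_{t\in C}F_t(x_t)$ with respect to its prior. Let $\mathcal D$ be its relative entropy with respect to that prior.

**Step 1. From levels to entropy.** Apply (F1) to $k\,1[\ell_\tau(x_\tau)>e^k]$ and use Lemma 1:

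$$k\,P_C(L_\tau>k\mid\mathcal F)\le\mathcal D+e^k\gamma(\ell_\tau>e^k)\le\mathcal D+6\beta/N.\tag{7}$$

If $C=\{\tau\}$, Lemma 1 also gives $\mathcal D\le\beta/N$, and we are done. Assume that $|C|\ge2$.

**Step 2. Knowledge of a frame entails knowledge of its noise.** Write $x_C=y+\sigma g$ as in Section 3.3, and put

$$\Phi_t(y_t)=\int F_t(y_t+\sigma u)\,d\gamma(u).$$

Given $\mathcal F$, the density of $y$ with respect to its prior is proportional to $\prod_{t\in C}\Phi_t(y_t)$. Given $\mathcal F$ and $y$, the vectors $g_t$ are independent, with densities $F_t(y_t+\sigma\,\cdot)/\Phi_t(y_t)$ with respect to $\gamma$. Let $J_t$ be the relative entropy of this law. Differentiating the Gaussian density and using (F1),

$$|\nabla\ln\Phi_t(y_t)|^2=\sigma^{-2}\,\big|\mathbb E[g_t\mid\mathcal F,y]\big|^2\le2\sigma^{-2}J_t .$$

The posterior density of $(y,g)$ is a function of $x_C$, so its relative entropy is also $\mathcal D$. The prior covariance of $y$ is at most $HI$. The chain rule and (F3) give

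$$\mathcal D\le(1+H\sigma^{-2})\sum_{t\in C}\mathbb E[J_t\mid\mathcal F].\tag{8}$$

**Step 3. The objects of type $C$ share one budget.** Take $N$ untagged objects of type $C$. Their $y$-parts belong to $\mathcal Y$. Define $J_t^1,\dots,J_t^N$ for their noise vectors in session $t$, again conditionally on $\mathcal F$ and $y$.

The joint conditional density of the $N+1$ noise vectors is proportional to an averaged transition probability, so it is at most $e^\beta$. By (F2),

$$J_t+J_t^1+\dots+J_t^N\le\beta$$

for every value of the conditioning variables.

Now exchange the tagged group $x_C$, together with its decomposition, with one of these objects. This preserves the joint law with $\Pi$. It also preserves $Z$, since neither object has a frame from this exchange in any session of $U\setminus C$. Hence

$$\mathbb E[1_ZJ_t]\le\frac{\beta}{N+1}P_C(Z).$$

Combine this with (7) and (8), using $\beta/N=m^{b-1+o(1)}$ and $\sigma^{-2}=m^{o(1)}$. ∎

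For a training session $t\in U$, let $C_t$ be the component of $t$ in the link graph restricted to the sessions up to $t$.

**Lemma 5** *If $D\subseteq U$ is a set of training sessions whose components $C_t$ are pairwise disjoint, then*

$$P(G)\le m^{-\sum_{t\in D}(1-b+\theta_t)+o(1)}.$$

*Proof.* We use induction on $|D|$, for all populations at once. The case $D=\emptyset$ is trivial.

Let $\tau=\max D$, and drop the grade conditions after $\tau$. Later frames do not affect earlier levels, so we may assume that $U\subseteq\{1,\dots,\tau\}$. Then $C=C_\tau$ is a component of the link graph. Let $Z$ be the grade conditions on $U\setminus C$. Lemma 3, inequality (5) and Lemma 4 give

$$P(G)\le m^{-(1-b+\theta_\tau)+o(1)}P_C(Z)+O(e^{-\omega}).$$

Under $P_C$, we may regard $x_C$ as one more untagged object. The tagged type becomes $U\setminus C$. It contains $D\setminus\{\tau\}$, whose components are unchanged, so the induction hypothesis bounds $P_C(Z)$. The term $e^{-\omega}$ is smaller than every power of $m$. ∎

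### 3.6 Proof of Theorem 1

If $E<1$, the lower bound follows from Theorem 2 by letting $\varepsilon\to0$. Otherwise, random guessing scores at least $q^2=m^{o(1)}$.

For the upper bound, tag an object that attends both test sessions. By Lemma 2, it suffices to bound $P(G\cap W)$ for each profile.

**The test sessions lie in different components.** Apply Lemma 3 to the component $C$ of the target. Under $P_C$, the group $x_C$ is exchangeable with $N$ untagged objects of type $C$, and the exchange leaves the tagged cue in place. That cue is equally likely to be assigned each of their $N+1$ targets. Thus $P_C(W)\le1/(N+1)$, and $P(G\cap W)\le m^{-1+o(1)}$.

**The test sessions lie in the same component.** Give the link $\{s,t\}$ the weight $\max(s,t)$, and take a minimum spanning tree of this component. The tree path from cue to target is a route $R$, and its resolutions satisfy $\kappa_t\le\theta_t+\varepsilon$.

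Let $s<t$ be training sessions on $R$ with $C_s\cap C_t\ne\emptyset$. Then $s\in C_t$, so $s$ and $t$ are joined by links of weight at most $t$. Paths in a minimum spanning tree minimize the largest weight. The part of $R$ between $s$ and $t$ therefore has no session later than $t$, and the two are not separated.

It follows that every separated set has pairwise disjoint components. Apply Lemma 5 to a separated set attaining $\operatorname{cost}(R)$:

$$P(G)\le m^{-\operatorname{cost}(R)+H\varepsilon+o(1)}\le m^{-E+H\varepsilon+o(1)}.$$

Summing over the $O(1)$ profiles and at most $m$ objects bounds the score by $m^{\max(0,1-E)+H\varepsilon+o(1)}$. Let $\varepsilon\to0$. ∎

### 3.7 Shuffled Orders

The valleys of a route form a separated set. A route with $v\ge1$ valleys has $v-1$ *peaks*, which are training sessions later than both neighbors. It splits at its valleys and peaks into $2v$ *runs*, each monotone in time.

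**3.7.1 Proof of Corollary 1.** All resolutions are zero. Separated sessions have disjoint stretches $I_t$, and the earliest session of each stretch is a valley. The cost of a route is therefore $1-b$ times its number of valleys. In the natural order the minimum number is $1$.

For a random order, put $k=\lceil\ln T\rceil$. The expected number of time-increasing chains of training sessions with $k$ steps, each of length at most $w$, is at most $T(2w)^k/k!\to0$. If there is no such chain, every run has at most $k$ steps. A route has at least $T/w$ steps, so $v\ge T/(2wk)$, and $E\ge1$ for large $T$. ∎

**3.7.2 The Speed of a Front.** To generate the orders of Theorem 3, give each stage in pass $i$ an independent uniform time in $[i-1,i]$. Assign such times to all integer stages, so that there is no boundary. Fix $\Delta\le1/4$ with $1/\Delta$ an integer, and cut $[0,p]$ into *slabs* of length $\Delta$.

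A *$J$-front* moves in a fixed direction. Whenever one of the $J$ stages just ahead of it is shown, it jumps to that stage. By induction on the steps, no time-increasing chain with steps of length at most $J$ can overtake a front that starts level with it.

**Lemma 6** *With probability tending to $1$, the following holds for every slab, both directions, every starting stage $|j|\le T^2$, and every integer $J$ with $\Delta\sqrt T\le J\le a/d$. During the slab, the $J$-front advances by between $(1-\Delta)\Delta J^2/2$ and $(1+2\Delta)\Delta J^2/2$.*

*Proof.* Start at the beginning of the slab, and reveal arrivals only among the $J$ stages currently ahead of the front. A stage watched for time $u\le\Delta$ without appearing has hazard rate $1/(1-u)$. Jumps of each size $1,\dots,J$ therefore occur at a rate between $1$ and $1/(1-\Delta)$.

The advance thus lies stochastically between two compound Poisson sums, with means $\Delta J(J+1)/2$ and $\Delta J(J+1)/(2(1-\Delta))$. Their jumps are at most $J=\Theta(\sqrt T)$. The Chernoff bound gives failure probability $e^{-\Omega(\sqrt T)}$, and there are only polynomially many cases. ∎

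**3.7.3 Proof of Theorem 3.** For large $T$ we have $d<a<(T+1)d$. Every route then has a training session of resolution at least $d$, so $E\ge1-b+d$. In the natural order, the route through the first pass has no separated pair and attains this value. This proves part 1.

For part 2, observe that

$$\Psi(\delta)=\min\Big\{\sum_i(1-b+\alpha_i):\ 0\le\alpha_i\le a,\ \sum_i\alpha_i^2\ge\delta^2\Big\},\tag{9}$$

where the number of terms is free. Indeed, at least $\lceil\delta^2/a^2\rceil$ terms are needed. By concavity of the square root, $\sum\alpha_i$ is smallest when at most one $\alpha_i$ lies strictly between $0$ and $a$. The function $\Psi$ is continuous at the given $\delta$. We now work on the event of Lemma 6.

**Lower bound on $E$.** Consider a route of cost less than $1$. It has fewer than $1/(1-b)$ valleys, hence $O(1)$ runs. Its first and last steps have length $O(\sqrt T)$. Assign each other step to the slab that contains its later end. This cuts the runs into pieces whose absolute displacements sum to at least $T-O(\sqrt T)$.

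The $O(1)$ slabs that contain a valley or a peak contribute $O(\Delta)T$, by Lemma 6. In any other slab, consider the maximal stretches of the route that have been shown by the end of the slab. No stretch is created or merged during it, so each grows along at most two runs. Let $\alpha_i<a$ be the largest resolution in stretch $i$. Its steps have length at most $\alpha_i/d$, so the slab contributes at most

$$(1+2\Delta)\,\Delta\sum_i\big(\alpha_i^2/d^2+O(\Delta^2T)\big).$$

There are $p/\Delta$ slabs, and $p/d^2=T/\delta^2$. Some slab must therefore have $\sum_i\alpha_i^2\ge\delta^2(1-O(\Delta))$.

The sessions attaining the $\alpha_i$ lie in different stretches, so they are separated. By (9), the route costs at least $\Psi(\delta(1-O(\Delta)))$. Letting $\Delta\to0$ gives the lower bound.

**Upper bound on $E$.** Since $\delta^2/a^2$ is not an integer, we can choose $0<\alpha_i<a$ with $\sum\alpha_i^2>\delta^2$ and with $\sum(1-b+\alpha_i)$ arbitrarily close to $\Psi(\delta)$. Put $J_i=\lfloor\alpha_i/d\rfloor$. Divide the stages into consecutive blocks of lengths proportional to $\alpha_i^2$. For large $T$, block $i$ has length at most $(1-\eta)pJ_i^2$, with a fixed $\eta>0$.

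With probability tending to $1$, each block has a stage within $\sqrt T$ of its middle that is shown in the first slab. Run two $J_i$-fronts from it during the remaining slabs. Each advances by at least $(1-\Delta)(p-\Delta)J_i^2/2$. For small $\Delta$, each passes the end of its block by $\Omega(T)$.

At each boundary between blocks, take a stage visited by the front with the larger $J$, within $O(\sqrt T)$ of the boundary. Join it to the last stage that the opposite front visits before reaching or passing it. This step is no longer than the smaller $J$. Discard the rest of both fronts. Cut the two outer fronts at their last stages in $\{1,\dots,T\}$, and join these to the cue and the target.

The result is a route. Its sessions from the two fronts of block $i$ have resolution at most $\alpha_i$. Along the route their times first decrease and then increase, so no two of them are separated. Hence the cost is at most $\sum_i(1-b+\alpha_i)$. ∎
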